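# On Manifold Hypothesis: A Dichotomy for the Osculating Hyperspheres of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider data points drawn independently from a probability measure on $\mathbb R^d$, $d\ge3$. Ghojogh, Karray, and Crowley fit a hypersphere through a point and its $d$ nearest neighbors, and suggest that its radius reflects the structure of data. We ask whether large radii force the manifold hypothesis. Let $Q_n$ be the radius divided by the distance to the farthest of these neighbors, in a sample of size $n$. Trivially, $Q_n\ge1/2$. We show that if $\liminf Q_n>1/2$ almost surely, then the measure lies on countably many $C^1$ hypersurfaces and a set of zero area. Nothing is assumed about the measure, and no rate is required. If balls of radius $r$ have mass $O(r^{d-1})$, we show that $\liminf Q_n$ is almost surely either $1/2$ or $\infty$, and we determine where each value occurs. The results extend to all submanifold dimensionalities $\{2,\dots,d-1\}$. An example shows that the criterion fails for curves, and that convergence in probability is not enough.

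## 1. Introduction

Suppose data points keep arriving from an unknown distribution, and we watch the hypersphere through one point and its nearest neighbors. Can its size tell us that the distribution lies on a submanifold?

This hypersphere is the *osculating hypersphere* of Ghojogh, Karray, and Crowley [GKC22]. They use it to pass a hypersurface through a finite dataset. They also propose, without proof, that small radii indicate noise and large radii indicate structure. Every finite set lies on a hypersurface, so the proposal is best read as one about the distribution. We show that it is true in a strong form. Outside countably many hypersurfaces and a set of zero area, the hypersphere returns infinitely often to nearly the smallest size that the neighbor distances allow. Under a bound on the mass of balls, we also determine exactly where this happens.

Statistical work on the manifold hypothesis usually fixes a class of manifolds in advance. The test in [FMN16] prescribes their volume and reach. The method in [CC09] finds the dimension from simplices of nearby points, assuming a manifold of positive reach.

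The closest work is in geometric measure theory. By the David–Léger theorem [Lég99], a set of finite length is rectifiable if the inverse circumradius of its triples is square integrable. Higher-dimensional versions [LW08, Meu15, Kol15, Goe18] treat Hausdorff measure on a set, or measures with density bounds. Their integrands control the height of a simplex over a well-shaped face. The square function criteria for rectifiability [AT15, ENV16] require positive upper density. Strzelecki and von der Mosel [SvdM09] considered the circumsphere itself and set it aside, because its inverse radius is unbounded even on a smooth saddle.

A nearly flat simplex can have a small circumsphere when its vertices are close to a sphere of lower dimension. Such simplices are called *slivers* in mesh generation [CDE+00]. We use slivers as a detector of very small departures from flatness. This lets us count only simplices of nearly minimal circumradius, with no control on heights and no density assumption. To our knowledge, neither the resulting criterion nor the dichotomy has appeared before.

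Section 2 gives the definitions. The criterion, Theorem 1, is proved in Section 3, and Section 4 gives an example showing its limits. The dichotomy, Theorem 2, is proved in Section 5. Section 6 discusses the structure of data, and Section 7 concludes.

## 2. Definitions and Background

Fix integers $2\le m<d$. The setting of [GKC22] is $m=d-1$. A *plane* is an affine $m$-plane, and $P^t$ is the closed $t$-neighborhood of a plane $P$. Lipschitz graphs are taken over planes. Balls $B(x,r)$ are closed, $\mathcal H^m$ is Hausdorff measure, and *dyadic* numbers are integer powers of $2$. A measure $\nu$ *has growth* if $\nu(B(x,r))\le r^m$ for all $x,r$. Constants $C,c>0$ may change between lines.

### 2.1. Osculating Hypersphere

**Definition 1 (Circumradius).** For a tuple $(u_0,\dots,u_k)$, let $\rho=\max_j|u_j-u_0|$. If the points are affinely independent, $R$ is the radius of the smallest sphere through them. Otherwise, $R=\infty$.

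**Definition 2 (Osculating ratio).** Let $X_0,X_1,\dots$ be independent with law $\mu$, a Borel probability measure on $\mathbb R^d$. The *neighbor tuple* at time $n>m$ consists of $X_0$ and the $m+1$ points of $X_1,\dots,X_n$ nearest to it, with ties broken by index. For this tuple, put
$$Q_n=R/\rho\in[1/2,\infty],$$
where $Q_n=\infty$ if $R=\infty$.

In [GKC22], the neighbors are then moved toward $X_0$ by a common factor. This does not change $Q_n$.

### 2.2. Manifold Hypothesis

**Definition 3 (Rectifiable set).** A set is *$m$-rectifiable* if it is covered by countably many $m$-dimensional $C^1$ submanifolds and an $\mathcal H^m$-null set. Lipschitz graphs are $m$-rectifiable [Fed69, 3.2.29].

**Definition 4 (Heavy and flat points).** A point $x$ is *heavy* if $\limsup_{r\to0}r^{-m}\mu(B(x,r))=\infty$. It is *flat* if it is not heavy, $\liminf_{r\to0}r^{-m}\mu(B(x,r))>0$, and
$$\sum_{k\ge0}\beta(x,2^{-k})<\infty,\qquad\text{where}\quad \beta(x,r)=\min_{P\ni x}\frac1{r^{m+1}}\int_{B(x,r)}\operatorname{dist}(u,P)\,d\mu(u).$$

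The heavy points form an $\mathcal H^m$-null set [Mat95, Theorem 6.9].

### 2.3. Tight Tuples and Grained Measures

Fix $\varepsilon>0$. All constants may depend on $d$ and $\varepsilon$. Tuples have $m+2$ points unless stated otherwise.

**Definition 5 (Tight tuple and energy).** A tuple of any length is *tight* if $2R<(1+\varepsilon)\rho$. This is an open condition. For $x\in\operatorname{supp}\mu$, put
$$\mathcal E(x,s)=\int\frac{\mathbf 1\{(x,u_1,\dots,u_{m+1})\text{ is tight},\ \rho\le s\}}{\mu(B(x,\rho))^{m+1}}\,d\mu^{m+1}(u).$$

We also need measures whose points are known only up to an error.

**Definition 6 (Grained measure).** A *grained measure* consists of a finite Borel measure $\nu$ on a Borel set $Y$ and a Borel function $\ell:Y\to[0,\infty)$, such that the restrictions $\nu_r=\nu|_{\{\ell\le r\}}$ satisfy
$$\nu_r(B(x,r))\le r^m\qquad(x\in\mathbb R^d,\ r>0).$$
A tuple $(x,u_1,\dots,u_{m+1})$ with $u_j\in Y$ is *firm* if $(x,v_1,\dots,v_{m+1})$ is tight whenever $|v_j-u_j|\le\ell(u_j)$ for all $j$. Put
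$$J(x)=\int\mathbf 1\{(x,u_1,\dots,u_{m+1})\text{ is firm}\}\,\rho^{-m(m+1)}\,d\nu^{m+1}(u).$$

To *rescale* from $B(z,r)$ to the unit ball, we divide lengths by $r$ and masses by $r^m$. Rescaling preserves $J$, and restriction decreases it. If $\sup\ell_i\to0$, every weak limit of the grained measures $\nu_i$ has growth.

### 2.4. Three Standard Facts

**(F1)** If a polynomial map of degree at most two is bounded by $1$ on a subset of measure at least $\theta$ of the unit ball of $\mathbb R^m$, its coefficients are bounded by $C(\theta)$. This follows by compactness, since nonzero polynomials have null zero sets.

**(F2)** Let $s$ be a function on a bounded set $Z$, with values in $\{s_*2^{-k}:k\ge0\}$ for some $s_*>0$. There are countably many $y_i\in Z$ such that, with $s_i=s(y_i)$, we have $|y_i-y_j|>\max(s_i,s_j)$ for $i\ne j$, and every $y\in Z$ lies in some $B(y_i,s_i)$ with $s_i\ge s(y)$. To find them, choose greedily in decreasing order of $s$.

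**(F3)** Let $\nu$ have growth and be carried by a Lipschitz graph. For $\nu$-almost every $z$, there are a plane $P$ and $\theta_0>0$ such that, for every $\delta>0$ and all small $r$,
$$\nu\{u:|u-z|<r,\ \operatorname{dist}(u,P)<\delta r\}>\theta_0r^m.$$
This follows from the theorems of Rademacher and Lebesgue.

## 3. Submanifold Embedding

### 3.1. Main Idea

**Theorem 1 (On the manifold hypothesis).** *For every Borel probability measure $\mu$ on $\mathbb R^d$, there is an $m$-rectifiable Borel set $\Gamma$ such that, almost surely,*
$$X_0\in\Gamma\qquad\text{or}\qquad\liminf_{n\to\infty}Q_n=\tfrac12.$$
*In particular, suppose $\mu$ vanishes on $\mathcal H^m$-null sets and $\liminf Q_n>1/2$ almost surely. Then for every $\delta>0$, some embedded $m$-dimensional $C^1$ submanifold, possibly disconnected, has mass greater than $1-\delta$.*

If tight neighbor tuples occur only finitely often, their probabilities are summable over scales. We show that data which are close to a plane, but deviate by $\alpha$ from every sphere, produce tight slivers with probability at least of order $\alpha$. The deviations are therefore summable, and we can fit a Lipschitz graph. A covering argument then removes all assumptions on the density.

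Several techniques are borrowed. Lemma 4 combines a blow-up in the style of De Giorgi with Kaufman's Fourier method [Kau68] and sliced measures [Mat95, Chapter 10]. The stopping time in Lemma 6 follows the pattern of [Lég99]. The smallest bad scale in Lemma 8 comes from [NV17], and a function like $\ell$ appears in [ENV16].

### 3.2. From Neighbors to Energy

**Lemma 1.** *Condition on $X_0=x$, where $x\in\operatorname{supp}\mu$ is not an atom. Here $m=1$ is allowed.*

*(a) If $\mathcal E(x,\infty)=\infty$, then almost surely the neighbor tuple is tight for infinitely many $n$.*

*(b) Let $T\subset(\mathbb R^d)^{m+1}$ be a symmetric Borel set with $\int_T\mu(B^\circ(x,\rho))^{-m-1}d\mu^{m+1}<\infty$, where $B^\circ$ is the open ball. Then almost surely the neighbors lie in $T$ for only finitely many $n$.*

*Proof.* (a) Let $k=m+1$ and $D_j=\{u:\mu(B(x,|u-x|))\le2^{-j}\}$. This is an open or closed ball about $x$, of mass at most $2^{-j}$. Let $T_j\subset D_j^k$ consist of the points which form a tight tuple with $x$, and put $e_j=2^{jk}\mu^k(T_j)$. Then $e_j\le1$ and $\sum e_j\ge2^{-k}\mathcal E(x,\infty)=\infty$.

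Let $A_j$ be the event that exactly $k$ of $X_1,\dots,X_{2^j}$ lie in $D_j$, their indices exceed $2^{j-1}$, and they form a point of $T_j$. For large $j$,
$$\mathbb P(A_j)=\binom{2^{j-1}}k\mu^k(T_j)(1-\mu(D_j))^{2^j-k}\ge ce_j.$$
For $i<j$, the points with indices in $(2^{j-1},2^j]$ are independent of $A_i$. Hence $\mathbb P(A_i\cap A_j)\le\mathbb P(A_i)e_j\le C\mathbb P(A_i)\mathbb P(A_j)$. By the Kochen–Stone lemma [KS64], infinitely many $A_j$ occur with positive probability.

Consider the event that, for infinitely many $n$, some ball about $x$ contains exactly $k$ of $X_1,\dots,X_n$ and these form a tight tuple with $x$. It has positive probability and is invariant under finite permutations. The Hewitt–Savage law gives it probability one.

(b) Every set of neighbors first appears at the time of its largest index. The expected number of such sets lying in $T$ is at most
$$\sum_{n\ge k}\binom{n-1}{k-1}\int_T\big(1-\mu(B^\circ(x,\rho))\big)^{n-k}d\mu^k=\int_T\mu(B^\circ(x,\rho))^{-k}d\mu^k.$$
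Almost surely, every set of neighbors is eventually replaced. ∎

### 3.3. Finding Tight Tuples

**Lemma 2.** *Let $\nu\ne0$ have growth. If its support contains no tight tuple of $m+2$ points, then some Lipschitz graph has positive mass.*

*Proof.* Any two distinct points are tight. Take the largest $k\le m$ for which the support contains a tight tuple $(u_0,\dots,u_k)$. Let $V$ be the span of the $u_j-u_0$.

Suppose points $z_i\ne z_i'$ of the support tend to $u_0$, and the unit vectors $e_i=(z_i'-z_i)/|z_i'-z_i|$ tend to some $e\perp V$. The circumcenter of $(z_i,u_1,\dots,u_k,z_i')$ is $z_i+a_i$, where $a_i$ is the least-norm solution of
$$2a\cdot(u_j-z_i)=|u_j-z_i|^2\quad(1\le j\le k),\qquad 2a\cdot e_i=|z_i'-z_i|.$$
These systems converge to one of full rank. Its least-norm solution is the circumcenter of $(u_0,\dots,u_k)$ minus $u_0$, because that vector lies in $V$. Thus the longer tuple is tight for large $i$, which is impossible.

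Consequently, projection onto $V$ is bi-Lipschitz on the support near $u_0$. This part of the support has positive mass, so growth forces $k=m$. ∎

**Lemma 3.** *For $\theta,\lambda>0$, there is $\eta>0$ with the following property. Suppose a grained measure on $B(0,1)$ has $\ell\le\eta$ and $\nu(P^\eta)\ge\theta$. Then $J(z)\ge\eta$ for every $z\in B(0,1)$ with $\operatorname{dist}(z,P)\ge\lambda$.*

*Proof.* Otherwise, take counterexamples with $\eta_i\to0$ and pass to limits $\nu,P,z$. Then $\nu$ has growth, $\nu(P)\ge\theta$, and $z\notin P$. Fix $x\in S=\operatorname{supp}(\nu|_P)$. Every small neighborhood $U$ of $x$ in $P$ has $\mathcal H^m(S\cap U)>0$. On $U$, put
$$t(u)=\frac{|u-z|^2}{2(u-z)\cdot(x-z)}.$$
The level set with value $t$ lies on the sphere through $z$ with center $z+t(x-z)$. The function is analytic and nonconstant. By the coarea formula, some level set meets $S\cap U$ in positive $\mathcal H^{m-1}$-measure.

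Since $m\ge2$, such a subset of an $(m-1)$-sphere contains $m+1$ affinely independent points. Since $t(x)=1/2$, they form a tight tuple with $z$ when $U$ is small. Openness of tightness gives $\liminf J_i(z_i)>0$, a contradiction. ∎

### 3.4. Slivers

For a plane $P$ and a unit ball, we use orthogonal coordinates $u=(u',u'')\in\mathbb R^m\times\mathbb R^{d-m}$ in which $P=\{u''=0\}$ and the center of the ball has $u'=0$. A map $q:\mathbb R^m\to\mathbb R^{d-m}$ is *spherical* if
$$q(v)=b+Dv+|v|^2w,$$
with $D$ linear. We write $\|q\|=|b|+\|D\|+|w|$. On each sphere in $\mathbb R^m$, a spherical map agrees with an affine map.

**Lemma 4.** *For every $\theta>0$, there is $L\ge1$ such that every $\gamma>0$ admits an $\eta>0$ with the following property. Suppose $0<\alpha\le\eta$ and a grained measure on a unit ball satisfies*
$$\ell\le\eta\alpha,\qquad\nu(P^\alpha)\ge\theta,\qquad\nu^{m+2}\{\text{firm tuples}\}\le\eta\alpha.$$
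*Then some spherical map $q$ with $\|q\|\le L$ satisfies*
$$\nu\{|u''-\alpha q(u')|>\gamma\alpha\}\le\gamma.$$

*Proof.* Take any sequence satisfying the hypotheses with $\eta_i\to0$, and put $\kappa_i=\eta_i\alpha_i$. In the chosen coordinates, all the measures lie in $B(0,3)$.

Give each point $u$ the *mark* $h=u''/\alpha_i$, in the compactification $\mathbb R^{d-m}\cup\{\infty\}$. Along a subsequence, the marked measures $\tilde\nu_i$ converge weakly to a measure $\tilde\nu$. Its position marginal has growth, and $\tilde\nu\{|h|\le1\}\ge\theta$. Points of its support with finite marks lie over $P$.

We show that $\tilde\nu$ is carried by
$$\Gamma_q=\{((v,0),q(v)):v\in\mathbb R^m\}$$
for some spherical $q$. Then $|q|\le1$ on a set of measure at least $c\theta$ in the unit ball, so (F1) gives $\|q\|\le L(\theta)$. Weak convergence gives $\tilde\nu_i\{|h-q(u')|\ge\gamma\}\to0$. This excludes a sequence of counterexamples.

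*Step 1: Slicing by hyperspheres.* For continuous $g(u,h)\ge0$, define
$$f_i^g(a,t)=\frac1{2\kappa_i}\int g\,\mathbf 1\big\{\big||u-a|^2-t\big|\le\kappa_i\big\}\,d\tilde\nu_i.$$
Its Fourier transform in $t$ is
$$\frac{\sin\kappa_i\xi}{\kappa_i\xi}\,\phi_i(a,\xi),\qquad\text{where}\quad\phi_i=\int g\,e^{-\mathrm i\xi|u-a|^2}d\tilde\nu_i.$$
Gaussian integration and the mass bound above scale $\kappa_i$ give
$$\int|\phi_i|^2e^{-|a|^2}da\le C\iint e^{-\xi^2|u-v|^2}d\nu_i\,d\nu_i\le C(|\xi|^{-m}+\kappa_i^m).$$
Thus frequencies $|\xi|>N$ contribute at most $C(N^{1-m}+\kappa_i^{m-1})$ to the squared norm in $L^2(e^{-|a|^2}da\,dt)$. The $\phi_i$ converge pointwise and boundedly. Since $m\ge2$, the $f_i^g$ converge in this space to a function $f^g$.

For almost every $a$, the function $f^g(a,\cdot)$ is the density of the image of $g\tilde\nu$ under $u\mapsto|u-a|^2$. Disintegration therefore gives *slices* $\tilde\nu_{a,t}$, carried by $\{|u-a|^2=t\}$, such that almost everywhere
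$$\tilde\nu=\int\tilde\nu_{a,t}\,dt,\qquad f^g(a,t)=\int g\,d\tilde\nu_{a,t}.$$

*Step 2: A forbidden configuration.* Call a tuple of $m+2$ marked points *skew* if one point can be omitted so that:

- the other points have finite marks and affinely independent coordinates $u_j'$;
- the omitted mark, which may be infinite, differs from the value predicted by affine interpolation of the other marks.

We claim that, for almost every $(a,t)$,
$$\operatorname{supp}\tilde\nu_{a,t}\text{ contains no skew tuple with }2\sqrt t<(1+\varepsilon)\rho.\tag{1}$$

Skewness and the inequality are open conditions. Cover the set where both hold by countably many bounded open boxes $W\times O_0\times\dots\times O_{m+1}$ on which they hold with uniform margins. Here $(a,t)\in W$. Fix a box, and take continuous $g_j\ge0$ positive exactly on $O_j$.

Consider a tuple from $\tilde\nu_i$ in $\prod O_j$. The omitted point has distance at least $c\alpha_i$ from the plane of the others, which span a simplex of volume at least $c$. So the matrix with rows $u_j-u_0$ has $(m+1)$-volume and least singular value at least $c\alpha_i$. The inequalities
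$$\big||u_j-a|^2-t\big|\le\kappa_i\qquad(0\le j\le m+1)\tag{2}$$
therefore hold on a subset of $W$ of measure at most $C\kappa_i^{m+2}/\alpha_i$. Indeed, their differences are linear in $a$, and they then confine $t$ to an interval of length $2\kappa_i$.

Suppose (2) holds at some $(a,t)\in W$, and move each point by at most $\kappa_i$. The linear equations for an equidistant point have residual $O(\kappa_i)$ at $a$. They thus have an exact solution within $O(\kappa_i/\alpha_i)=O(\eta_i)$ of $a$. The moved tuple has $R\le\sqrt t+o(1)$, so it is tight for large $i$. The original tuple is then firm. Consequently,
$$\int_W\prod_jf_i^{g_j}\,da\,dt\le\frac C{\alpha_i}\nu_i^{m+2}\{\text{firm tuples}\}\le C\eta_i.$$
Step 1 and Fatou's lemma give $\prod_jf^{g_j}=0$ almost everywhere on $W$. This proves (1).

*Step 3: Some mass lies on a spherical graph.* Write the finite-mark part of $\tilde\nu$ as $\psi(v)\,dv\,\sigma_v(dh)$, where $v\in P$ and the $\sigma_v$ are probability measures. Let $S=\{\psi>0\}$. By polar coordinates, the finite-mark part of almost every slice is a positive multiple of
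$$\psi(v)\,\mathcal H^{m-1}|_\Sigma(dv)\,\sigma_v(dh),\qquad\Sigma=P\cap\{|u-a|^2=t\}.\tag{3}$$
By Fubini's theorem, almost every sphere $\Sigma\subset P$ arises from pairs $(a,t)$ satisfying (1) and (3) with $a''$ arbitrarily small.

Suppose $S$ contains more than half of such a sphere. The finite-mark points in the support of the slice then include two with antipodal positions. Extend these to $m+1$ such points with affinely independent positions, and let $A_\Sigma$ be the affine map interpolating their marks. By (1), the entire support lies on its graph. Hence $\sigma_v$ is the point mass at $A_\Sigma(v)$ for almost every $v\in S\cap\Sigma$.

Take a density point $x$ of $S$ and a unit vector $e\in\mathbb R^m$. For $j=1,2,3$, let $\Sigma_j$ have center $x+r(je/2+\zeta_j)$ and radius $r(1+\zeta_j')$. Here the $(\zeta_j,\zeta_j')$ are independent and uniform in a small fixed ball about $0$ in $\mathbb R^{m+1}$. The pairwise intersections are $(m-2)$-spheres spanning three distinct hyperplanes of $P$.

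A uniform point of $\Sigma_i$ has density $O(r^{-m})$ in $P\cap B(x,3r)$. Given $\Sigma_i$, a uniform point of $\Sigma_i\cap\Sigma_j$ has bounded density with respect to the uniform law on $\Sigma_i$, as one sees by varying the radius of $\Sigma_j$. So the following hold with probability tending to one as $r\to0$:

- $S$ contains more than half of every $\Sigma_i$ and of every $\Sigma_i\cap\Sigma_j$;
- the maps $A_i=A_{\Sigma_i}$ and $A_j$ agree almost everywhere on $S\cap\Sigma_i\cap\Sigma_j$.

More than half of an $(m-2)$-sphere spans its hyperplane; for $m=2$, it means both points. Write $\Sigma_j=\{p_j=0\}$, where $p_j(v)-|v|^2$ is affine. We obtain $A_i=A_j$ on $\{p_i=p_j\}$.

Thus $A_1-A_2=(p_1-p_2)w$ for some vector $w$. Define the spherical map
$$q=A_1-p_1w=A_2-p_2w.$$
The affine map $q+p_3w$ agrees with $A_3$ on two distinct hyperplanes, hence everywhere. So $q=A_3$ on $\Sigma_3$. Fix $\Sigma_1,\Sigma_2$ for which this holds with positive probability over $\Sigma_3$. Fubini's theorem gives $\tilde\nu(\Gamma_q)>0$.

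*Step 4: All mass lies on this graph.* Suppose not. There are distinct points $x_0,x_1$ such that, for every $s>0$, the following sets have positive mass:
$$O_0=(\operatorname{supp}\tilde\nu\setminus\Gamma_q)\cap\{|u-x_0|\le s\},\qquad O_1=\Gamma_q\cap\{|u-x_1|\le s\}.$$
Fix a small $s$, and let $W=B((x_0+x_1)/2,2s)$. We claim that
$$\int_W\int\tilde\nu_{a,t}(O_0)\,\tilde\nu_{a,t}(O_1)\,dt\,da>0.\tag{4}$$
Both factors are in $L^2$ by Step 1. So the integral is the limit, as $\kappa\to0$, of the same integral with each factor averaged over $[t-\kappa,t+\kappa]$.

For positions $u$ from $O_0$ and $v$ from $O_1$, their bisector passes within $s$ of the center of $W$. Hence the pairs $(a,t)$ with $a\in W$ for which both $|u-a|^2$ and $|v-a|^2$ are within $\kappa$ of $t$ have measure at least $c\kappa^2$. The averaged integrals are therefore at least $c\tilde\nu(O_0)\tilde\nu(O_1)$, proving (4).

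Choose a slice with $a\in W$ which satisfies (1) and (3) and gives positive mass to both sets. Its support contains a point of $O_0$ and, by (3), $m+1$ points of $O_1$ with affinely independent positions. They form a skew tuple, because $q$ agrees with an affine map on $\Sigma$. Also,
$$2\sqrt t\le|x_0-x_1|+6s,\qquad\rho\ge|x_0-x_1|-2s.$$
For small $s$, this contradicts (1). ∎

### 3.5. Graph Fitting

**Lemma 5.** *If $\nu$ has growth and planes $P_1,P_2$ satisfy $\nu(B(x,r)\cap P_1^t\cap P_2^t)\ge\theta r^m$, then every point of $P_2\cap B(x,3r)$ is within $C(\theta)t$ of $P_1$.*

*Proof.* We may assume $0<t<r$. Project the intersection onto $P_2$. By growth, a maximal $t$-separated subset of the projection has at least $c\theta(r/t)^m$ points. Its $t$-neighborhood in $P_2$ has measure at least $c\theta r^m$ and lies in $P_1^{3t}\cap B(x,3r)$. Apply (F1) on $P_2\cap B(x,3r)$ to the affine map giving the displacement from $P_1$. ∎

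**Lemma 6.** *For every $\theta_0>0$, there is $\delta>0$ with the following property. Suppose a grained measure has*
$$Y\subset B(0,1)\cap P^\delta,\qquad\nu(Y)\ge\theta_0,\qquad\ell\le\delta,\qquad J\le\delta\text{ on }Y.$$
*Let $\pi$ be the orthogonal projection onto $P$. There is a Borel set $G\subset Y$ with $\nu(G)\ge\theta_0/2$ such that:*

*(a) $|\pi x-\pi y|\ge|x-y|/2$ whenever $x,y\in G$ and $|x-y|>\ell(x)/\delta$.*

*(b) If $\ell=0$, there are geometrically decreasing radii $r_k$, planes $P_k(x)$, and Borel functions $b_k\ge0$ with $\sum_kb_k$ bounded on $G$, such that*
$$\operatorname{dist}(y,P_k(x))\le(b_k(x)+b_k(y))r_k\qquad(x,y\in G,\ |x-y|\le r_k/2).$$

*Proof.* Put $\theta=5^{-m}\theta_0/4$, and take $L$ from Lemma 4 for $\theta/4$. Choose a dyadic $\lambda\le1/(4L)$, and put $\gamma=\theta\lambda^m/8$. Take $\eta<1$ valid in Lemma 4 for $(\theta/4,\gamma)$ and in Lemma 3 for $(\theta/2,\lambda/10)$. We choose $\delta<\eta$ last.

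*Step 1: Stopping scales.* Let $r_k=2\lambda^k$. For $x\in Y$, let $s(x)$ be the largest dyadic $r\le1$ with $\nu_{\delta r}(B(x,r))<\theta r^m$, or zero if there is none. Call $k\ge0$ *active* for $x$ if $r_k>\max(s(x),\ell(x))$. Define
$$p_k(x)=\frac{\nu^{m+2}\{\text{firm tuples in }B(x,r_k)\}}{r_k^{m(m+2)}},\qquad e_k(x)=\frac1{r_k^{m+1}}\int_{B(x,r_k)}\ell\,d\nu_{\delta r_k}.$$
In any ball of radius $r_k$, the points for which $k$ is active have mass at most $r_k^m$. A tuple contributes to $p_k$ only if $r_k\ge\rho/2$. Summing geometric series gives
$$\int\sum_{k\text{ active}}p_k\,d\nu\le C\int J\,d\nu\le C\delta,\qquad\int\sum_{k\text{ active}}e_k\,d\nu\le2\delta.$$
Let $G_0$ be the set where $\sum_{k\text{ active}}(p_k+e_k)\le\sqrt\delta$. For small $\delta$, its complement has mass at most $\theta_0/4$.

Put $\alpha_{-1}=2\delta$ and
$$\alpha_k=\frac{\alpha_{k-1}}2+\frac{p_k+e_k}{\gamma\eta}.$$
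For small $\delta$, we have $\sum_{k\text{ active}}\alpha_k\le\eta/(10L)$ on $G_0$.

*Step 2: Planes.* Fix $x\in G_0$. For every active $k$, we construct a plane $P_k=P_k(x)$ with
$$\nu_{\delta r_k}\big(B(x,r_k)\cap P_k^{\alpha_kr_k}\big)\ge\tfrac\theta2r_k^m.\tag{5}$$
Start with $P_0=P$. Given $P_k$, discard the points with $\ell>\eta\alpha_kr_k$ from $\nu_{\delta r_k}|_{B(x,r_k)}$. Their mass is at most $e_kr_k^m/(\eta\alpha_k)\le\gamma r_k^m$. Since $p_k\le\eta\alpha_k$, the rescaled remainder satisfies Lemma 4 with $\alpha=\alpha_k$.

We obtain $q(v)=b+Dv+|v|^2w$. Let $P_{k+1}$ be the graph of $\alpha_k(b+Dv)$, scaled back. Apart from $\nu_{\delta r_k}$-mass $2\gamma r_k^m=\theta r_{k+1}^m/4$, we have
$$\operatorname{dist}(u,P_k)\le(L+1)\alpha_kr_k\quad\text{on }B(x,r_k),\tag{6}$$
$$\operatorname{dist}(u,P_{k+1})\le(L\lambda^2+\gamma)\alpha_kr_k\le\alpha_{k+1}r_{k+1}\quad\text{on }B(x,r_{k+1}).$$
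If $k+1$ is active, then $\nu_{\delta r_{k+1}}(B(x,r_{k+1}))\ge\theta r_{k+1}^m$. This gives (5) for $k+1$.

The angle between $P_k$ and $P_{k+1}$ is at most $L\alpha_k$. So every $P_k$ makes an angle of at most $1/10$ with $P$.

*Step 3: Proof of (a).* Let $x\in G_0$ and $y\in Y$, with $|x-y|>\max(s(x),\ell(x))$. Choose $k$ with $r_{k+1}<|x-y|\le r_k$. It is active. Since $J\le\delta<\eta$, Lemma 3 and (5) place both $x$ and $y$ within $\lambda r_k/10$ of $P_k(x)$. The angle bound now gives
$$|\pi x-\pi y|\ge|x-y|/2.\tag{7}$$

Apply (F2) to $Z=\{x\in G_0:\ell(x)<\delta s(x)\}$. By (7), the resulting balls $P\cap B(\pi y_i,s_i/4)$ are disjoint. They lie in a ball of radius $5/4$, so $\sum s_i^m\le5^m$. Therefore,
$$\nu(Z)\le\sum_i\nu_{\delta s_i}(B(y_i,s_i))\le5^m\theta=\theta_0/4.$$
Take $G=G_0\setminus Z$. Then (7) gives (a).

*Step 4: Proof of (b).* If $\ell=0$, every $k$ is active on $G$. For $y\in G$, the point of $P_{k+1}(y)$ nearest to $y$ lies in $B(y,2r_{k+1})$, by (5). It is therefore within $L\alpha_k(y)r_k$ of $P_k(y)$. Telescoping gives
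$$\operatorname{dist}(y,P_k(y))\le L\sum_{j\ge k}\alpha_j(y)r_j.$$

Let $x\in G$ and $|x-y|\le r_k/2$. By (5) for $y$ and (6) for $x$, mass at least $\theta r_{k+1}^m/4$ in $B(y,r_{k+1})$ lies within
$$t=(L+1)(\alpha_k(x)+\alpha_{k+1}(y))r_k$$
of both $P_k(x)$ and $P_{k+1}(y)$. Lemma 5 gives
$$\operatorname{dist}(y,P_k(x))\le\operatorname{dist}(y,P_{k+1}(y))+Ct.$$
So (b) holds with $b_k=C\sum_{j\ge k}\lambda^{j-k}\alpha_j$. ∎

We now drop the assumption that the data start near a plane.

**Lemma 7.** *For every $c_0>0$, there is $K\ge1$ with the following property. Suppose a grained measure has $Y\subset B(0,1)$, $\nu(Y)\ge c_0$, and $J\le1/K$ on $Y$. Then there are a set $G\subset Y$ with $\nu(G)\ge1/K$ and an orthogonal projection $\pi$ onto a plane such that*
$$|\pi x-\pi y|\ge|x-y|/2\qquad(x,y\in G,\ |x-y|>K\ell(x)).$$

*Proof.* Take counterexamples $\nu_i$ for $K=i$. The set $\{\ell_i\ge2/i\}$ satisfies the displayed condition vacuously, so its mass is less than $1/i$. Delete it and pass to a weak limit $\nu\ne0$, which has growth.

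The firm tuples have $\nu_i^{m+2}$-measure at most $C/i$. By openness, $\operatorname{supp}\nu$ contains no tight tuple. Lemma 2 and (F3) provide $z,P,\theta_0$. Take $\delta$ from Lemma 6, and then a radius $r$ from (F3).

For large $i$, the restriction of $\nu_i$ to the open set in (F3) satisfies Lemma 6 after rescaling. This gives the displayed condition, with $1/\delta$ in place of $K$, on a set of mass at least $\theta_0r^m/2$. For large $i$, this is a contradiction. ∎

### 3.6. Ball Packing

It is essential that the constant $C_1$ below does not depend on $\Lambda$.

**Lemma 8.** *There is $C_1$ such that every $\Lambda\ge1$ admits an $\eta>0$ with the following property. Let $r$ and $s_i\le r$ be dyadic, and let $y_i\in B(x,r)\cap\operatorname{supp}\mu$ satisfy $|y_i-y_j|>\max(s_i,s_j)$ for $i\ne j$. Suppose, for some $\tau>0$ and all $i$,*
$$\mu(B(y_i,22s_i))\ge\tau s_i^m,\qquad\mu(B(y_i,s))\le\Lambda\tau s^m\quad(s_i\le s\le4r),\qquad\mathcal E(y_i,4r)\le\eta.$$
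*Then $\sum s_i^m\le C_1r^m$.*

*Proof.* Suppose the conclusion fails for some $C_1\ge1$. We may assume the family is finite. Let $\sigma$ put mass $s_i^m$ at $y_i$, and let $\sigma_s$ count only the indices with $s_i\le s$.

Take the smallest dyadic $t$ for which some ball has $\sigma_t(B(z,t))>C_1t^m$, and keep only the indices counted there. At most $C$ of them have $s_i=t$. By minimality, and by covering $B(z,t)$ with balls of radius $t/2$, the total mass is at most $CC_1t^m$. Using minimality again for small radii, we get
$$\sigma_s(B(y,s))\le C_2C_1s^m\qquad\text{for all }y,s,$$
where $C_2\ge1$ depends only on $d$.

Put $B_i=B(y_i,22s_i)$. Let $n_i$ count the balls $B_j$ which meet $B_i$ and have $s_j\ge s_i$. Then
$$\sum_in_is_i^m\le\sum_j\sigma_{s_j}(B(y_j,44s_j))\le CC_1\sum_js_j^m.$$
Delete the indices with $n_i>2CC_1$. At least half of the mass remains, and the remaining balls overlap at most $2CC_1$ times.

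Now $\nu=\sigma/(C_2C_1)$ is grained with $\ell(y_i)=22s_i$, and has mass at least $t^m/(2C_2)$. Take $K$ from Lemma 7 for $c_0=1/(2C_2)$. It does not depend on $C_1$ or $\Lambda$.

Consider a firm tuple $(y_i,y_{j_1},\dots,y_{j_{m+1}})$ and its value $\rho$. We have $s_i<\rho\le2r$. None of the balls $B_{j_k}$ contains $y_i$, since tight tuples have distinct points. So every $v\in\prod_kB_{j_k}$ gives a tight tuple $(y_i,v)$ with $\rho(y_i,v)\le2\rho$, and
$$\mu(B(y_i,\rho(y_i,v)))\le\Lambda\tau(2\rho)^m.$$
Together with $s_j^m\le\mu(B_j)/\tau$ and the overlap bound, this gives
$$J(y_i)\le(CC_1\Lambda)^{m+1}\mathcal E(y_i,4r).$$
For small $\eta$, this is at most $1/K$. Lemma 7 then gives $G$ and $\pi$ with $\sum_{y_i\in G}s_i^m\ge C_1t^m/K$.

Suppose two of the balls $B(\pi y_i,s_i/4)$, $y_i\in G$, meet, with $s_i\le s_j$. Then $|\pi y_i-\pi y_j|<|y_i-y_j|/2$, so $|y_i-y_j|\le22Ks_i$. By separation, these balls overlap at most $CK^d$ times. Comparing areas in the plane gives $\sum_{y_i\in G}s_i^m\le CK^dt^m$. This is impossible if $C_1>CK^{d+1}$. ∎

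### 3.7. The Embedded Submanifold

Let $E_\varepsilon$ be the set of points $x\in\operatorname{supp}\mu$ which are not heavy and have $\mathcal E(x,\infty)<\infty$. Lemma 1(a), for $\varepsilon=1,1/2,1/3,\dots$, shows that almost surely
$$X_0\text{ is heavy},\quad\text{or}\quad X_0\in\bigcup_jE_{1/j},\quad\text{or}\quad\liminf Q_n=\tfrac12.\tag{8}$$

Call a compact set $E\subset E_\varepsilon$ *uniform* if $\mathcal E(x,s)\to0$ uniformly on $E$ as $s\to0$, and some $M_0$ satisfies $\mu(B(x,r))\le M_0r^m$ for all $x\in E$ and $r>0$. By Egorov's theorem, every Borel subset of $E_\varepsilon$ of positive mass contains a uniform set of positive mass.

If $E$ is uniform and $Y\subset E\cap B(z,s)$ is Borel, then $\mu|_Y/(2^mM_0)$ is grained with $\ell=0$, and
$$J(y)\le\mathcal E(y,2s)\qquad(y\in Y).\tag{9}$$

*Proof of Theorem 1.* Let $\Gamma_0$ be a countable union of Lipschitz graphs with the largest possible mass. Let $\Gamma$ be its union with the heavy points. By (8), it suffices to show that every uniform set $E$ disjoint from $\Gamma_0$ has mass zero.

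Define
$$\Theta(x,r)=r^{-m}\mu(B(x,10r)),\qquad\operatorname{cost}B(x,r)=\Theta(x,r)^{1/2}r^m.$$

**Claim.** There is a dyadic $r_*$ such that, for $x\in E$ and dyadic $r\le r_*$, almost all of $E\cap B(x,r)$ is covered by countably many balls centered in $E$, with dyadic radii at most $r/2$ and total cost at most $\frac12\operatorname{cost}B(x,r)$.

Every ball centered in $E$ has mass at most $(10^mM_0)^{1/2}$ times its cost. So iterating the claim gives $\mu(E)=0$.

To prove the claim, fix a large $M$, depending only on $d$ and $C_1$. Take $\eta$ from Lemma 8 for $\Lambda=4^mM^2$, and choose $r_*$ with $\mathcal E(\cdot,4r_*)\le\eta$ on $E$. Put $\Theta_0=\Theta(x,r)>0$. For $y\in E\cap B(x,r)$, let $s(y)$ be the largest dyadic $s\le r/2$ with
$$\Theta(y,s)\notin[\Theta_0/M,\,M\Theta_0].$$
We have $\Theta(y,r/2)\le2^m\Theta_0$ and $\Theta(y,s/2)\le2^m\Theta(y,s)$. Hence
$$\Theta(y,s)\le2^mM\Theta_0\qquad\text{for dyadic }s\in[s(y),r/2].\tag{10}$$
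There are three kinds of points.

*Points where $s(y)$ does not exist.* These have positive lower density. Suppose they have positive mass, and take a $\mu$-density point of their set. By (9), Lemma 7 applies to this set in all small balls about that point, with one fixed $c_0$ and $\ell=0$. So a Lipschitz graph meets $E$ in positive mass. This contradicts the choice of $\Gamma_0$.

*Points with $\Theta(y,s(y))>M\Theta_0$.* Apply (F2) to the function $20s$. We get disjoint balls $B(y_i,10s_i)\subset B(x,10r)$, where $s_i=s(y_i)$. Thus $\sum s_i^m\le r^m/M$.

Each point $y$ of this kind lies in some $B(y_i,20s_i)$ with $s(y)\le s_i$. For each $i$, cover these points by at most $C$ balls of radius $s_i$ centered among them. By (10), the total cost is at most
$$C(M\Theta_0)^{1/2}r^m/M=CM^{-1/2}\operatorname{cost}B(x,r).$$

*Points with $\Theta(y,s(y))<\Theta_0/M$.* Apply (F2) to $s$, and put $\tau=\Theta_0/M$. We check the hypotheses of Lemma 8.

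The lower mass bound follows from $\Theta(y_i,2s_i)\ge\tau$ if $s_i<r/2$, and from $B(y_i,11r)\supset B(x,10r)$ otherwise. The upper bound follows from (10) for $s\le r/2$, and from $B(y_i,4r)\subset B(x,10r)$ for larger $s$. So the balls $B(y_i,s_i)$ have total cost at most
$$\tau^{1/2}C_1r^m=C_1M^{-1/2}\operatorname{cost}B(x,r).$$
A large $M$ proves the claim.

For the last assertion of the theorem, choose finitely many disjoint compact pieces of the $C^1$ submanifolds covering $\Gamma$, with total mass greater than $1-\delta$. Intersect the submanifolds with disjoint open neighborhoods of these pieces, and take the union. ∎

## 4. An Example

Let $\mu_1$ be the law of $(U,f(U))$, where $U$ is uniform on $[0,1]$ and
$$f(t)=\sum_{j\ge1}j^{-1/2}2^{-j}\sin(2^jt).$$
Let $\mu_m$ be the product of $\mu_1$ with the uniform law on $[0,1]^{m-1}$. It is a measure on $\mathbb R^{m+1}$.

**Proposition 1 (On sharpness).** *For every $m\ge1$, the measure $\mu_m$ vanishes on $m$-rectifiable sets. Nevertheless, $Q_n\to\infty$ almost surely for $m=1$, and $Q_n\to\infty$ in probability for $m\ge2$.*

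*Proof.* Put $S_k(t)=\sum_{j\le k}j^{-1/2}\cos(2^jt)$. Splitting the series at $j=k$ gives
$$\frac{f(t')-f(t)}{t'-t}=S_k(t)+O(k^{-1/2})\qquad(2^{-k-1}\le|t'-t|\le2^{-k}).\tag{11}$$

The measure $\mu_1$ vanishes on $\mathcal H^1$-null sets. Suppose it gives positive mass to a $C^1$ curve. Points with vertical tangent project to a null set, so $f$ agrees with a $C^1$ function on a set of positive measure. By (11), $S_k$ converges at the density points of that set.

A lacunary trigonometric series which converges on a set of positive measure has square-summable coefficients [Zyg59, Chapter V, §6]. This contradicts $\sum1/j=\infty$. The assertion for $\mu_m$ follows, because almost every slice of an $m$-rectifiable set by $\mathbb R^2\times\{w\}$ is $1$-rectifiable [Fed69, 3.2.22].

Fix $x=(t_0,f(t_0))$ with $0<t_0<1$. By (11) and $|S_k|\le2\sqrt k$,
$$\mu_1(B^\circ(x,2^{-k-1}))\ge ck^{-1/2}2^{-k}.$$
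If $t,t'$ lie within $k2^{-k}$ of $t_0$ and $|t-t'|\ge k^{-3}2^{-k}$, then (11) also shows that their chord has slope
$$S_k(t_0)+O(k^{-1/2}\log k).\tag{12}$$

Let $m=1$, and consider triples based at $x$ with $2^{-k-1}<\rho\le2^{-k}$. Those having two abscissas closer than $k^{-3}2^{-k}$ have $\mu_1^2$-measure $O(k^{-3}4^{-k})$. They contribute $O(k^{-2})$ to the integral in Lemma 1(b), so such triples occur only finitely often. For the other triples, the three sides are asymptotically parallel by (12). The law of sines gives $Q_n\to\infty$.

For $m\ge2$, note that $k^{-3}2^{-k}=o(\mu_1(B(x,2^{-k})))$. So (12) shows that every normalized blow-up limit of $\mu_m$, at a point with interior parameters, is a multiple of $\mathcal H^m$ on a plane. Along subsequences, the rescaled sample converges to a homogeneous Poisson process on that plane. Almost surely, the origin and its $m+1$ nearest Poisson points lie on no common sphere. Hence $\mathbb P(Q_n\le N)\to0$ for every $N$. ∎

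## 5. Geometrical Characteristics of the Embedded Submanifold

We return to $m\ge2$ and determine where large hyperspheres occur.

**Proposition 2 (On flatness).** *For every $\mu$, almost surely $X_0$ is heavy, or $X_0$ is flat, or $\liminf Q_n=1/2$.*

*Proof.* By (8), we must show that almost every point of $E_\varepsilon$ is flat. Otherwise, Section 3.7 gives a uniform set $E$ of positive mass which lies in one Lipschitz graph and has no flat points.

By (F3) and (9), Lemma 6(b) applies to a part of $E$ in a small ball. Scale its conclusion back, and shrink $G$ to a compact set of positive mass. Let $y(u)$ be a Borel choice of a nearest point of $G$ to $u$.

For $x\in G$, translate $P_k(x)$ to a plane $P$ through $x$. If $u\in B(x,r_k/4)$, then $|y(u)-x|\le r_k/2$, so
$$\operatorname{dist}(u,P)\le\operatorname{dist}(u,G)+\big(3b_k(x)+b_k(y(u))\big)r_k.$$
We have $\mu(B(x,r))\le Cr^m$ for $x\in G$, and $\mu(G\cap B(u,r))\le Cr^m$ for all $u$. By Fubini's theorem, $\int_G\sum_k\beta(x,r_k/4)\,d\mu(x)$ is therefore at most
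$$C\int_G\sum_kb_k\,d\mu+C\int\sum_{k:\,r_k\ge4\operatorname{dist}(u,G)}\left(\frac{\operatorname{dist}(u,G)}{r_k}+b_k(y(u))\right)d\mu(u)<\infty.$$
Since $\beta(x,r)\le(r'/r)^{m+1}\beta(x,r')$ for $r\le r'$, the dyadic sum is finite almost everywhere on $G$. The lower density is positive almost everywhere on $G$ by (F3). So $G$ contains flat points, a contradiction. ∎

**Proposition 3 (On divergence of the ratio).** *Suppose $\mu(B(y,r))\le C_0r^m$ for all $y,r$. If $x$ is flat, then $Q_n\to\infty$ almost surely given $X_0=x$.*

*Proof.* Take $x=0$ and fix $N$. Constants may now depend on $\mu,x,N$. For dyadic $r\le1$, let $P_r$ be a minimizing plane for $\beta(r)=\beta(0,r)$. Let $T_r$ consist of the $(u_1,\dots,u_{m+1})$ whose tuple with $0$ has $r/2<\rho\le r$ and $R\le N\rho$.

By Lemma 1(b) and the positive lower density, it suffices to show that $r^{-m(m+1)}\mu^{m+1}(T_r)$ is summable. We first prove
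$$\frac{\mu^{m+1}(T_r)}{r^{m(m+1)}}\le\frac C{r^m}\int_{B(0,r)}\frac{\operatorname{dist}(u,P_r)}{|u|}\,d\mu(u).\tag{13}$$

Rescale to $r=1$, and take coordinates with $P_r=\{u''=0\}$. By symmetry, we may assume that $h=|u_1''|$ is the largest of the $|u_j''|$. Affine independence gives $h>0$.

The circumcenter $a$ satisfies $|a|\le N$ and $|u_j|^2=2a\cdot u_j$. Rounding $a'$ gives $b\in h\mathbb Z^m$ with $|b|\le C$ and
$$\big||u_j'|^2-2b\cdot u_j'\big|\le Ch\qquad(1\le j\le m+1).\tag{14}$$
Given $u_1$, the number of possible $b$ is at most
$$Ch^{-m}\min(1,h/|u_1'|)\le Ch^{1-m}/|u_1|.$$

Given also $b$, condition (14) confines each other $u_j'$ to a spherical shell. Since $m\ge2$, the $h$-neighborhood of this shell has volume at most $Ch$. As $|u_j''|\le h$, the possible $u_j$ are covered by $Ch^{1-m}$ balls of radius $h$, and so have mass at most $Ch$. Multiplying over the $m$ remaining points gives $Ch/|u_1|$. This proves (13).

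By Markov's inequality and the density bounds, at least half of the mass of $B(0,s)$ lies within $C(\beta(s)+\beta(2s))s$ of both $P_s$ and $P_{2s}$. Both planes contain $0$, so Lemma 5 bounds their angle by $C(\beta(s)+\beta(2s))$. Thus, for $s/2<|u|\le s\le r$,
$$\operatorname{dist}(u,P_r)\le\operatorname{dist}(u,P_s)+Cs\sum_{s\le t\le r}\beta(t),$$
where $s,t$ are dyadic. The right side of (13) is therefore at most $C\sum_{t\le r}(t/r)^m\beta(t)$. Its sum over $r$ is at most $C\sum_t\beta(t)<\infty$. ∎

The mass bound in Proposition 3 excludes heavy points. Combining the two propositions gives the dichotomy.

**Theorem 2 (On the dichotomy).** *Let $2\le m<d$, and suppose $\mu(B(y,r))\le C_0r^m$ for all $y,r$. Then, almost surely,*
$$\liminf_{n\to\infty}Q_n=\begin{cases}\infty&\text{if }X_0\text{ is flat},\\[2pt]1/2&\text{otherwise.}\end{cases}$$

## 6. Discussions on the Smoothness and Structure of Data

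### 6.1. Discussion on the Smoothness of Data

Suppose $\mu$ has a bounded density on a compact $m$-dimensional $C^{1,\alpha}$ submanifold, with $\alpha>0$. Then $\beta(x,r)=O(r^\alpha)$, so almost every point is flat and $Q_n\to\infty$ almost surely.

Flatness asks for the deviations from planes to be summable, whereas rectifiability is described by sums of their squares [AT15]. The first power comes from Lemma 4 and (13), which show that slivers appear at a rate linear in the deviation.

### 6.2. Discussion on the Structure of Data

Noise with a density on $\mathbb R^d$ has $\liminf Q_n=1/2$. By Theorem 1, so does every distribution which vanishes on rectifiable sets, however flat it looks at small scales.

The proposal in [GKC22] refers to the size of *most* hyperspheres. Proposition 1 shows that their typical size cannot certify the manifold hypothesis. For $\mu_m$ with $m\ge2$, we have $Q_n\to\infty$ in probability, but $\liminf Q_n=1/2$ almost surely. The evidence lies in the rare times when the hypersphere collapses.

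## 7. Conclusion

We showed that if the osculating ratio eventually stays away from its smallest possible value, then the data lie on a rectifiable set. This holds for every distribution and every submanifold dimensionality $m\ge2$. Under an upper bound on the mass of balls, the lower limit of the ratio has only two possible values, and flatness decides between them.

We have not described the ratio at heavy points, and the compactness arguments give no finite-sample bounds. Both are possible directions for future work.
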